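# The Communication Complexity of Verifying Distribution Properties to a Given Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must an untrusted analyst exchange with a verifier to certify a statistic of an unknown distribution $D$ over $[N]$ to within $\varepsilon$? Herman (2026) proved a lower bound of $\Omega(N\|D\|_2^2)$ at constant accuracy. He also gave a protocol with $\widetilde O(N\|D\|_2^2/\varepsilon^6)$ bits and $\widetilde O(\sqrt N/\varepsilon^4)$ verifier samples, and left the optimal dependence on $\varepsilon$ open.

We determine this dependence. Verifying the distance from uniform requires $\Omega(N\|D\|_2^2/\varepsilon^4)$ bits, and verifying entropy or normalized support size requires $\Omega(N\|D\|_2^2/\varepsilon^2)$ bits. These bounds allow secret coins and any number of rounds. A two-message, statistically sound protocol matches each of them up to logarithmic factors. For every label-invariant property, its verifier needs only $O(\sqrt N/\varepsilon^2)$ samples, which is optimal in general. For distance from uniform we obtain the whole tradeoff: with $s$ verifier samples, the optimal communication is $\widetilde\Theta(\varepsilon^{-4}\min\{N/s,N^2/s^2\})$.

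## 1 Introduction

An analyst who has studied a large population reports its entropy, or its distance from uniform, to several decimal places. We can draw a few samples ourselves and question the analyst, whom we do not trust. What does each additional digit cost to check?

Interactive proofs for distribution properties, introduced by Chiesa and Gur [CG18], formalize this question. Herman and Rothblum [HR22, HR23] showed that every label-invariant property can be verified with $\widetilde O(\sqrt N)\cdot\mathrm{poly}(1/\varepsilon)$ samples and bits. Herman [Her26] then proved the first communication lower bound for secret-coin proofs, $\Omega(N\|D\|_2^2)$, and showed that it is nearly tight at constant accuracy.

That lower bound does not grow as $\varepsilon$ shrinks, while the accompanying upper bound grows as $\varepsilon^{-6}$. The exponent of $1/\varepsilon$ in the verifier's sample complexity was likewise left between $2$ and $4$ [Her26, Remark 2.4]. We close both gaps.

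### 1.1 Our Results

**The model.** The verifier has sample access to a distribution $D$ over $[N]$. We consider three quantities $\Psi(D)$:

- the total variation distance $\delta_{\rm TV}(D,U_{[N]})$ from uniform;
- the Shannon entropy, in nats;
- the normalized support size $|\mathrm{Supp}(D)|/N$, under the promise that nonzero probabilities are at least $1/(2N)$.

A proof system *verifies $\Psi$ to accuracy $\varepsilon$* if the following hold when both parties receive a claimed value $v$.

- **Completeness.** If $\Psi(D)=v$, the honest prover makes the verifier accept with probability at least $2/3$.
- **Soundness.** If $|\Psi(D)-v|\ge\varepsilon$, no prover makes the verifier accept with probability more than $1/3$.

In the lower bounds, the honest prover may know $D$ exactly. Our protocols also accept claims that are off by at most $\varepsilon/2$. A *tolerant* proof system for a property $\mathcal P$, with gap $\varepsilon$, has completeness when $\delta_{\rm TV}(D,\mathcal P)\le\delta_c$ and soundness when $\delta_{\rm TV}(D,\mathcal P)\ge\delta_c+\varepsilon$.

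Let $\mathcal C_K$ consist of the distributions whose nonzero probabilities lie in $[1/(2N),1/K]$ and for which $\|D\|_2^2\ge 1/(20K)$. Thus $\|D\|_2^2=\Theta(1/K)$ throughout $\mathcal C_K$.

**Theorem 1.1 (Communication lower bound).** *Let $N$ be sufficiently large, $0<\varepsilon\le 1/20$, and let $K$ be an integer with $\sqrt N/\varepsilon\le K\le N/\ln^{20}N$. Suppose a proof system verifies $\Psi$ to accuracy $\varepsilon$ on $\mathcal C_K$, with at most $K$ verifier samples. Then for some $D\in\mathcal C_K$, the expected communication of the honest execution is*

$$\Omega\!\left(\frac{N\|D\|_2^2}{\varepsilon^4}\right)\ \text{ for distance from uniform},\qquad \Omega\!\left(\frac{N\|D\|_2^2}{\varepsilon^2}\right)\ \text{ for entropy and support size}.$$

*The first bound also holds for tolerant verification of uniformity with gap $\varepsilon$, for a suitable $\delta_c$. The implied constants are absolute.*

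The matching upper bound is stated in terms of the truncated collision probability

$$\kappa_s(D)=\sum_x\min\{D(x)^2,D(x)/s\}\le\min\{\|D\|_2^2,1/s\}.$$

**Theorem 1.2 (Matching protocols).** *There is a constant $C$ such that, for $\varepsilon\in(0,1)$, each task below has a two-message, statistically sound proof system with $s$ verifier samples, for every $s\le N$ satisfying the stated condition.*

| Task | Condition | Expected communication | Prover samples |
|---|---|---|---|
| Distance from an explicit distribution | $s\ge C\sqrt N/\varepsilon^2$ | $O(N\kappa_s(D)\varepsilon^{-4}\log N)$ | $O(N/\varepsilon^2)$ |
| Any label-invariant property, tolerantly | $s\ge C\sqrt N/\varepsilon^2$ | $O(N\kappa_s(D)\varepsilon^{-4}\log^2N)$ | $O(N/\varepsilon^2)$ |
| Support size | $s\ge C\sqrt N/\varepsilon$ | $O(N\kappa_s(D)\varepsilon^{-2}\log N)$ | $O(N/\varepsilon)$ |
| Entropy | $s\ge C\sqrt N\log N/\varepsilon$ | $O(N\kappa_s(D)\varepsilon^{-2}\log^3N)$ | $O(N\log N/\varepsilon)$ |

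**Comparison to [Her26].** Theorem 1.1 increases Herman's lower bound by a factor of $\varepsilon^{-4}$ or $\varepsilon^{-2}$, depending on the quantity. It also does not need his restriction $s=o(N\|D\|_2)$. As in his theorem, the bound is worst-case among distributions of a given collision probability. For general label-invariant properties, the comparison is as follows.

| | [Her26] | This work |
|---|---|---|
| Communication lower bound | $\Omega(N\lVert D\rVert_2^2)$ | $\Omega(N\lVert D\rVert_2^2\varepsilon^{-4})$ |
| Communication upper bound | $\widetilde O(N\lVert D\rVert_2^2\varepsilon^{-6})$ | $\widetilde O(N\lVert D\rVert_2^2\varepsilon^{-4})$ |
| Verifier samples | $\widetilde O(\sqrt N\varepsilon^{-4})$ | $O(\sqrt N\varepsilon^{-2})$ |
| Prover samples | $\widetilde O(N\varepsilon^{-4})$ | $O(N\varepsilon^{-2})$ |

For distance from uniform, our upper and lower bounds differ by one factor of $\log N$.

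**Optimal verifier samples.** Verifying uniformity requires $\Omega(\sqrt N/\varepsilon^2)$ samples, whatever the communication [CG18]. Up to logarithms, this was previously attained either by sending the entire distribution [CG18] or with computational soundness [HR25]. Theorem 1.2 attains it with statistical soundness and $\widetilde O(\sqrt N/\varepsilon^2)$ bits. When $C\sqrt N/\varepsilon^2>N$, sending the entire distribution already meets these bounds.

**The full tradeoff.** For small $\varepsilon$, a prover is useful even to a verifier with more than $N$ samples. The tradeoff changes shape at $s=N$.

**Theorem 1.3 (Distance from uniform).** *Let $\varepsilon\le1/20$ and $C\sqrt N/\varepsilon^2\le s\le N/\varepsilon^2$. Let $c^*$ be the least worst-case communication needed to verify distance from uniform to accuracy $\varepsilon$ with $s$ verifier samples. Up to factors polylogarithmic in $N/\varepsilon$,*

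$$1+c^*=\widetilde\Theta\!\left(\frac1{\varepsilon^4}\min\left\{\frac Ns,\frac{N^2}{s^2}\right\}\right).$$

**More related works.** The closest work is [Her26], and we use several of its ideas. In the lower bound, these are hiding light collisions among heavy ones, and simulating the proof system by two honest parties. In the protocol, they are estimating the collision probability in advance, and the observation that conditioning on the verifier's message rescales a label's expected counts by a common factor.

Our test merges the two tests of [HR23] into the $\chi^2$ statistic of Acharya, Daskalakis and Kamath [ADK15], with inverse-probability weights [HT52]. Our hard instances use Paninski's perturbation [Pan08] and Poisson moment matching [RRSS09, WY16].

The underlying two-party problem is a composition of Gap-Hamming [CR12] with set disjointness. Related compositions appear in [WZ12], and Sawettamalya and Yu [SY26] prove general gap-majority lemmas. We claim no novelty for the hardness of such compositions. We need a version for independent coordinates and small advantage, and derive it from the methods of [BJKS04] and [HLPS19].

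The expression $N^2/(s^2\varepsilon^4)$ appears as an upper bound for closeness testing between two honest parties in [AMN19], with a matching lower bound for constant $\varepsilon$. Other recent work on distribution verification treats conditional oracles [BBCS26], farness [CPS+25] and privacy [DDTZ26].

## 2 Technical Overview

### 2.1 The Lower Bound

Put half the mass on light labels of probability $1/N$, and half on about $K$ heavier labels. Multiply each light probability by $1+\xi$, where $\xi$ has mean zero and variance $\eta$. The expected number of light collisions grows by a factor $1+\eta$.

If $\xi=\pm\sqrt\eta$, the distance from uniform moves by $\Theta(\sqrt\eta)$. If $\xi\in\{-1,0,1\}$, entropy and support size move by $\Theta(\eta)$. This explains the two exponents.

Only about a $K/N$ fraction of all collisions are light, and only the prover knows which. Detecting a relative change $\eta$ in this fraction by sampling takes $N/(K\eta^2)$ questions. We show that no protocol does better.

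First, we perturb the heavier labels so that the two cases have about $\log N$ equal moments. The verifier's sample alone then reveals almost nothing. A label seen many times would expose a large error in its claimed probability, so we move probabilities only between adjacent rungs of a fine ladder.

Second, consider the joint law of a label's sample count and its claimed probability. The difference between the two cases has essentially zero row and column sums, so it is a sum of $2\times2$ *switches*. We bound the effect of each switch on any short protocol.

### 2.2 The Upper Bound

If $X\sim\mathrm{Poi}(sD(x))$ and $\pi$ is a claimed probability for $x$, then

$$\mathbb E\left[\pi-\frac{2X}s+\frac{X(X-1)}{s^2\pi}\right]=\frac{(D(x)-\pi)^2}{\pi}.$$

The verifier asks about each label with a probability $r(X)$ that depends on its count. It then sums these expressions with weights $1/r(X)$. This single statistic replaces the bucket-by-bucket tests of earlier protocols. We truncate the ratio $\pi/D(x)$ in the analysis, which gives one variance bound for all prover strategies.

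## 3 Preliminaries

Write $\mathrm{Poi}_u(k)=e^{-u}u^k/k!$, and let $e_y$ be the point mass at $y$. Inequalities between measures are pointwise. Information is measured in nats. The notation $o(1)$ refers to $N\to\infty$, uniformly in the other parameters.

### 3.1 Poissonization and Moment Matching

Let $X_x\sim\mathrm{Poi}(tp_x)$ be independent. Listing each $x$ exactly $X_x$ times, in random order, gives $\mathrm{Poi}(t\|p\|_1)$ independent samples from $p/\|p\|_1$. The next two claims are standard.

**Claim 3.1.** *Let $\Lambda\ge1$. If two distributions on $[\Lambda-\sqrt\Lambda,\Lambda+\sqrt\Lambda]$ share their first $L\ge1$ moments, the corresponding Poisson mixtures have $\ell_1$ distance at most $2/\sqrt{L!}$.*

*Proof.* Let $\sigma$ be the difference of the two distributions. We have

$$\sum_k\frac{\mathrm{Poi}_u(k)\mathrm{Poi}_v(k)}{\mathrm{Poi}_\Lambda(k)}=e^{(u-\Lambda)(v-\Lambda)/\Lambda}.$$

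By Cauchy–Schwarz, the squared distance is at most the integral of this expression against $\sigma\otimes\sigma$. That integral is

$$\sum_{m>L}\frac1{m!}\left(\int\Big(\frac{u-\Lambda}{\sqrt\Lambda}\Big)^m d\sigma(u)\right)^2\le\frac4{L!}.\qquad\square$$

**Claim 3.2.** *Let $I$ be a compact interval, and let $f$ range over real polynomials of degree at most $L$.*

1. *$\max_I|f'|\le(2L^2/|I|)\max_I|f|$.*
2. *If a linear functional satisfies $|\Phi(f)|\le B\max_I|f|$ for all $f$, then $\Phi(f)=\int f\,dw$ for a signed measure $w$ on at most $L+2$ points of $I$, with $\|w\|_1\le B$.*

*Proof.* The first item is A. A. Markov's inequality. For the second, separation shows that $\Phi/B$ lies in the convex hull of the functionals $f\mapsto\pm f(z)$, $z\in I$. Apply Carathéodory's theorem in dimension $L+1$. $\square$

### 3.2 Communication Complexity

Let $P$ be a distribution on pairs. Draw $N$ independent pairs from $P$, giving Alice the first coordinates and Bob the second. Define $\mathrm{Adv}_c(P,P')$ as the largest difference between the acceptance probabilities under $P$ and $P'$ of a protocol with at most $c$ bits. Protocols may use public and private coins, and the output is part of the transcript. This quantity satisfies the triangle inequality and is at most $N\|P-P'\|_1$.

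**Lemma 3.3 (One switch).** *Let $A_0,A_1$ be distributions with disjoint supports, let $y_0\ne y_1$, and put $M_{ij}=A_i\otimes e_{y_j}$. Let $P$ and*

$$P'=P+d\,(A_1-A_0)\otimes(e_{y_1}-e_{y_0})$$

*be distributions. Suppose $a,b>0$, $a+d\ge0$, $P\ge aM_{11}$, and $P,P'\ge bM_{ij}$ for each $(i,j)\ne(1,1)$. Then*

$$\mathrm{Adv}_c(P,P')\le48|d|\sqrt{\frac c{b\min\{a,b\}}}.$$

We first treat a binary case. Fix $0<\gamma\le1/2$. Choose $W\in\{\mathsf S,\mathsf A,\mathsf B\}$ with probabilities $\gamma,\frac{1-\gamma}2,\frac{1-\gamma}2$, and generate $(X,Y)\in\{\pm1\}^2$ as follows.

- If $W=\mathsf S$, the pair $(x,y)$ has probability $(1+\rho xy)/4$.
- If $W=\mathsf A$, then $X$ is uniform and $Y=-1$.
- If $W=\mathsf B$, then $X=-1$ and $Y$ is uniform.

**Claim 3.4.** *The acceptance probability $q(\rho)$ of a $c$-bit protocol on $N$ independent such pairs satisfies $|q'(0)|\le4\sqrt{\gamma c}$.*

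*Proof.* By averaging, fix the public coins. Let $X,Y,W$ now denote the length-$N$ vectors, and let $\Pi$ be the transcript, with law $\Pi_\rho$. All mutual informations are computed under $\rho$.

Under $\rho=0$, the inputs are independent given $W$, with the same marginals as under $\rho$. By the rectangle property they remain independent given $(\Pi,W)$. The chain rule for divergence therefore gives

$$\mathrm{KL}(\Pi_\rho\|\Pi_0)\le I(X;Y\mid W)-I(X;Y\mid\Pi,W).$$

Put $R_i=(W_{-i},X_{<i},Y_{>i})$, which is independent of $(W_i,X_i,Y_i)$. Expand the last term by the chain rule, with $X$ in increasing order and $Y$ in decreasing order, and keep only the diagonal terms. This gives

$$\mathrm{KL}(\Pi_\rho\|\Pi_0)\le\sum_i\big[I(X_i;Y_i\mid W_i)-I(X_i;Y_i\mid\Pi,R_i,W_i)\big].\tag{1}$$

Only $W_i=\mathsf S$ contributes, since otherwise one of the two bits is constant.

Fix $i$ and a value of $R_i$. The remaining inputs $X_{>i}$ and $Y_{<i}$ are independent, so they act as private coins. Hence

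$$\Pr[\Pi=\tau\mid X_i=x,Y_i=y]=m(\tau)(1+\alpha_\tau x)(1+\beta_\tau y)$$

for some $m(\tau)\ge0$ and $\alpha_\tau,\beta_\tau\in[-1,1]$. These probabilities sum to one for each of the four inputs. Thus $m$ is a distribution and $\mathbb E_m[\alpha\beta]=0$.

Given $W_i=\mathsf S$, the transcript $\tau$ has probability $m(\tau)(1+\rho\alpha\beta)$. The ratio of the posterior law of $(X_i,Y_i)$ to the product of its marginals is

$$\frac{(1+\rho xy)(1+\rho\alpha\beta)}{(1+\rho\beta x)(1+\rho\alpha y)}=1+\rho(x-\alpha)(y-\beta)+O(\rho^2).$$

So the posterior mutual information is $\frac{\rho^2}2(1-\alpha^2)(1-\beta^2)+O(|\rho|^3)$, uniformly in $\alpha,\beta$. The prior corresponds to $\alpha=\beta=0$. For this value of $R_i$, the $i$th term of (1) is therefore at most

$$\tfrac12\gamma\rho^2\,\mathbb E_m[\alpha^2+\beta^2]+O(|\rho|^3).\tag{2}$$

Still fixing $R_i$, let $I_{\mathsf A,i}=I(X_i;\Pi\mid W_i=\mathsf A)$ and $I_{\mathsf B,i}=I(Y_i;\Pi\mid W_i=\mathsf B)$. Pinsker's inequality gives

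$$I_{\mathsf A,i}\ge\tfrac12\mathbb E_m[(1-\beta)\alpha^2],\qquad I_{\mathsf B,i}\ge\tfrac12\mathbb E_m[(1-\alpha)\beta^2].$$

On $[-1,1]^2$ we have $\alpha^2+\beta^2-\alpha\beta(\alpha+\beta)\ge(\alpha-\beta)^2/4$. To see this, use $\alpha+\beta\le2$ when $\alpha\beta\ge0$, and $|\alpha+\beta|\le1$ otherwise. Since $\mathbb E_m[\alpha\beta]=0$,

$$\mathbb E_m[\alpha^2+\beta^2]=\mathbb E_m[(\alpha-\beta)^2]\le8(I_{\mathsf A,i}+I_{\mathsf B,i}).\tag{3}$$

Now average over $R_i$. Given $(X_{<i},Y_{\ge i},W)$, the variable $Y_{<i}$ is independent of $X_i$, so adding it to the conditioning cannot decrease the information about $X_i$. Consequently,

$$\frac{1-\gamma}2\sum_i\mathbb E I_{\mathsf A,i}\le\sum_iI(X_i;\Pi\mid X_{<i},Y_{\ge i},W)\le I(X;\Pi\mid Y,W)\le c.$$

The same bound holds for $\mathsf B$. Together with (1)–(3), this yields $\mathrm{KL}(\Pi_\rho\|\Pi_0)\le32\gamma c\rho^2+O(N|\rho|^3)$. Apply Pinsker's inequality and let $\rho\to0$. $\square$

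*Proof of Lemma 3.3.* For $u$ between $a$ and $a+d$, set $P_u=P+(u-a)(A_1-A_0)\otimes(e_{y_1}-e_{y_0})$. A protocol's acceptance probability $F(u)$ under $P_u$ is a polynomial in $u$.

Fix $u>0$ and put $v=\min\{u,b\}$. The four measures $M_{ij}$ have disjoint supports, so for some measure $R\ge0$,

$$P_u=R+\frac v4\sum_{i,j}M_{ij}+\frac b4(M_{00}+M_{10})+\frac b4(M_{00}+M_{01}).$$

The parties can generate this law from the binary pairs of Claim 3.4, with $\gamma=v/(v+b)$. They publicly declare each coordinate active with probability $v+b$, and publicly sample the others from normalized $R$. On an active coordinate, Alice samples from $A_0$ or $A_1$ according as her bit is $-1$ or $1$. Bob likewise takes $y_0$ or $y_1$.

Correlation $\rho$ then produces $P_{u+v\rho/4}$. Hence

$$|F'(u)|\le\frac{16\sqrt{\gamma c}}v\le16\sqrt{\frac cb}\left(\frac1{\sqrt u}+\frac1{\sqrt b}\right).$$

Integrate, using $|\sqrt{a+d}-\sqrt a|\le|d|/\sqrt a$. $\square$

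## 4 Proof of the Communication Lower Bound

A *setup* consists of a rate $t$ and a finite set of types. Each type $j$ has a probability $\mu(j)$, a claimed weight $z_j\ge0$, and a distribution $\nu_j$ on weights. Independently for each $x\in[N]$:

1. Draw a type $Y_x\sim\mu$.
2. In the YES case set $p_x=z_{Y_x}$. In the NO case draw $p_x\sim\nu_{Y_x}$.
3. Draw $X_x\sim\mathrm{Poi}(tp_x)$.

The true distribution is $D=p/\|p\|_1$. The claimed distribution $\widetilde D$ is the normalization of $(z_{Y_x})_x$, and has the same law in both cases. Let $P$ and $P'$ be the YES and NO laws of $(X_x,Y_x)$.

**Proposition 4.1.** *Take the parameters of Theorem 1.1. Put $\eta=25\varepsilon^2$ for distance from uniform, and $\eta=5\varepsilon$ for the other quantities. There are a setup with $t=2K$ and $O(\log^2N)$ types, and numbers $v_0,v_1$ with $|v_1-v_0|\ge1.2\varepsilon$, such that:*

1. *With probability $1-o(1)$, we have $\|p\|_1\ge0.9$, $D\in\mathcal C_K$, and $\Psi(D)$ is within $o(\varepsilon)$ of $v_0$ in the YES case and of $v_1$ in the NO case. For distance from uniform, $v_1>v_0$.*
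2. *For every $c$, $\mathrm{Adv}_c(P,P')\le O(\eta\sqrt{cK/N})+o(1)$.*

### 4.1 From the Setup to Theorem 1.1

Suppose the honest execution uses at most $\bar c$ bits in expectation on each $D\in\mathcal C_K$. Alice holds $X$ and Bob holds $Y$.

Bob first sends the number of labels of each type, using $O(\log^3N)$ bits. Both can now compute the claim $v=\Psi(\widetilde D)$. Alice rejects if $\sum_xX_x<K$, which has probability $o(1)$. Otherwise she orders her sample randomly and runs the verifier on its first $K$ entries. Bob runs the honest prover for $\widetilde D$. They reject if the simulation would exceed $20\bar c$ bits, and otherwise Alice announces the verdict.

Given $p$, $Y$ and the sample size, Alice's entries are independent draws from $D$. In the YES case $D=\widetilde D$, so she accepts with probability at least $2/3-1/20-o(1)$. In the NO case $|\Psi(D)-v|\ge\varepsilon$ with probability $1-o(1)$. For fixed $p$ and $Y$, Bob is a fixed prover strategy, so she accepts with probability at most $1/3+o(1)$.

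Proposition 4.1 now gives

$$20\bar c+O(\log^3N)=\Omega\!\left(\frac N{K\eta^2}\right).$$

The logarithmic term is negligible because $N/K\ge\ln^{20}N$. For tolerant uniformity, use the same simulation with $\delta_c=v_0+\varepsilon/10$. $\square$

**Remark 4.2 (Computational soundness).** The only cheating strategy used is the honest prover run on $\widetilde D$. So the bound also applies to arguments with a $\mathrm{poly}(N)$-time honest prover that are sound against nonuniform $\mathrm{poly}(N)$-size provers.

### 4.2 Constructing the Setup

Set $L=\lceil\ln N\rceil$ and $\lambda=t/N=2K/N$, so $\lambda=O(L^{-20})$.

For distance from uniform, let $\xi$ be uniform on $\{\pm5\varepsilon\}$. Otherwise let $\xi$ equal $-1,0,1$ with probabilities $\eta/2,1-\eta,\eta/2$. In both cases $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\eta$. Define

$$\Phi(f)=\tfrac12\left(\mathbb Ef\Big(\frac{1+\xi}N\Big)-f\Big(\frac1N\Big)\right).\tag{4}$$

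**The compensating measure.** Let $I=[1/N,1/(4K)]$ and $I_0=[0,1/(4K)]$. For $\deg f\le L$, Claim 3.2 gives $\max_{I_0}|f'|\le8KL^2\max_{I_0}|f|$. Since $8KL^2/N\le1/2$, it follows that $\max_{I_0}|f|\le2\max_I|f|$. By Taylor's theorem and two applications of the derivative bound,

$$|\Phi(f)|\le\frac\eta{4N^2}\max_{I_0}|f''|\le8\eta\lambda^2L^4\max_I|f|.$$

So there is a signed measure $w$ on at most $L+2$ points of $I$ with

$$\int f\,dw=-\Phi(f)\quad(\deg f\le L),\qquad\|w\|_1\le8\eta\lambda^2L^4.\tag{5}$$

In particular, $w$ has total mass zero.

**The types.** Extend the support of $w$ to a sequence $1/N=z_1<\dots<z_J=1/(4K)$ with $z_{j+1}/z_j\le1+1/L$ and $3\le J=O(L^2)$. Use the following types.

| Type | Probability | Claimed weight |
|---|---|---|
| light, $\ell$ | $1/2$ | $1/N$ |
| rung $j\in[J]$ | $K/(NJ)$ | $z_j$ |
| heavy, $h$ | $K/N$ | $z_h=\frac1{2K}-\frac1J\sum_{j=1}^Jz_j$ |
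| empty | $1/2-2K/N$ | $0$ |

The mean claimed weight is $1/N$, and $tz_h\in[1/2,1]$.

**The NO case.** A light label receives weight $(1+\xi)/N$. Heavy and empty labels keep their claimed weights.

For the rungs, put $\phi_j=w(\{z_{j+1},\dots,z_J\})$, so $\phi_0=\phi_J=0$. A label of type $j$ receives weight $z_{j+1}$ with probability $\max\{\phi_j,0\}/\mu(j)$, weight $z_{j-1}$ with probability $\max\{-\phi_{j-1},0\}/\mu(j)$, and otherwise $z_j$. Each moving probability is at most

$$\theta:=\frac{NJ}K\|w\|_1=O(\eta\lambda L^6)=o(1).$$

These moves change the probability of weight $z_j$ by $\phi_{j-1}-\phi_j=w(\{z_j\})$. Thus, for every function $f$,

$$\mathbb E_{\rm NO}f(p_x)-\mathbb E_{\rm YES}f(p_x)=\Phi(f)+\int f\,dw.\tag{6}$$

By (5), the two laws of $p_x$ have the same first $L$ moments.

### 4.3 Proving Proposition 4.1

**Claim 4.3.** *The setup satisfies the first item of Proposition 4.1.*

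*Proof.* Every nonzero weight lies in $[3/(4N),1/(2K)]$. In both cases $\|p\|_1$ has mean $1$ and variance at most $1/K$.

Write $\Psi(D)=\sum_xf(D(x))$, where $f(z)$ is $\frac12|z-1/N|$, $z\ln(1/z)$, or $\mathbf 1[z>0]/N$. On the weights that occur, $|f(z)|\le2(z+1/N)\ln N$. Hence $\sum_xf(p_x)$ has variance $O(L^2/K)$. When $\|p\|_1$ is near $1$, normalization changes this sum by $O(L)\,\big|\|p\|_1-1\big|$.

The hypotheses give $\varepsilon\sqrt K\ge\sqrt{N/K}\ge\ln^{10}N$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\|p\|_1=1\pm o(1)$ and $\Psi(D)=N\,\mathbb Ef(p_x)\pm o(\varepsilon)$. With probability $1-o(1)$ there are also $(1\pm o(1))K$ heavy labels, each of weight at least $1/(4K)$. On these events $D\in\mathcal C_K$.

Let $v_0,v_1$ be the two values of $N\,\mathbb Ef(p_x)$. For the three choices of $f$, direct calculation gives

$$N\Phi(f)=\frac{5\varepsilon}4,\qquad-\frac{5\ln2}2\,\varepsilon,\qquad-\frac{5\varepsilon}4.$$

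Also $N|\int f\,dw|=O(N\|w\|_1L/K)=O(\eta\lambda L^5)=o(\varepsilon)$. The claim follows from (6). $\square$

For the second item, let $\Delta=P'-P$. Its rows are indexed by counts $k\ge0$ and its columns by types. Every column sums to zero, and the heavy and empty columns vanish.

**Claim 4.4.** *For $1\le k\le L$ and every rung $j$,*

$$P(k,\ell)\ge\frac{\lambda^k}{6\,k!},\qquad P(k,h)\ge\frac{\lambda2^{-k}}{6\,k!},\qquad P(k,h)\ge\frac JeP(k,j),\qquad|\Delta(k,j)|\le4\theta P(k,j).$$

*Moreover, $|\Delta(1,\ell)|\le\eta\lambda^2$, and $|\Delta(k,\ell)|\le\eta(4\lambda)^k/k!$ for $k\ge2$.*

*Proof.* The first three bounds follow from the table, using $z_j\le z_h$ and $tz_h\in[1/2,1]$.

If $z'$ is a rung adjacent to $z_j$, then $\mathrm{Poi}_{tz'}(k)\le e\,\mathrm{Poi}_{tz_j}(k)$. For $z'>z_j$ this uses $(1+1/L)^k\le e$, and for $z'<z_j$ it uses $t(z_j-z')\le1$. A rung label moves with probability at most $2\theta$, which gives the fourth bound.

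Finally, $\partial_u^2\mathrm{Poi}_u(k)=\mathrm{Poi}_u(k-2)-2\mathrm{Poi}_u(k-1)+\mathrm{Poi}_u(k)$. For $u\le2\lambda$, its absolute value is at most $2$ when $k=1$, and at most $4(2\lambda)^{k-2}/(k-2)!$ when $k\ge2$. Taylor's theorem bounds $|\Delta(k,\ell)|$ by $\eta\lambda^2/4$ times these quantities. $\square$

Define the following sum of switches, where $j$ ranges over the light type and the rungs:

$$\widehat P=P+\sum_{k=1}^L\sum_j\Delta(k,j)\,(e_k-e_0)\otimes(e_j-e_h).\tag{7}$$

**Claim 4.5.** *$\|\widehat P-P'\|_1=o(1/N)$.*

*Proof.* Since the columns of $\Delta$ sum to zero,

$$P'-\widehat P=\sum_{k>L}\sum_j\Delta(k,j)(e_k-e_0)\otimes e_j+\sum_{k=1}^L\Big(\sum_j\Delta(k,j)\Big)(e_k-e_0)\otimes e_h.$$

All Poisson means are at most $1$, so the first sum has norm $O(1/L!)$. The row sums of $\Delta$ form the difference of two Poisson mixtures whose mixing laws share $L$ moments. By Claim 3.1 with $\Lambda=1$, the second sum has norm at most $4/\sqrt{L!}$. Both bounds are $o(1/N)$. $\square$

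**Claim 4.6.** *$\widehat P$ is a distribution, and $\mathrm{Adv}_c(P,\widehat P)=O(\eta\sqrt{c\lambda})$.*

*Proof.* Apply the switches in (7) one at a time. We first check that each cell in row $0$ or column $h$ always retains at least half its value under $P$.

By Claim 4.4, for $1\le k\le L$,

$$\sum_j|\Delta(k,j)|\le\big(O(\lambda)+4e\theta\big)P(k,h)=o(P(k,h)).$$

This bounds the total change at $(k,h)$. Summing over $k$ bounds the change at $(0,h)$ by $o(\mu(h))$. For any other type $j$, the change at $(0,j)$ is at most $\sum_{k=1}^L|\Delta(k,j)|=o(\mu(j))$. Since $P(0,j)\ge\mu(j)/e$ for every type, the assertion holds.

Every other cell is changed at most once, from $P(k,j)$ to $P'(k,j)\ge0$. So all the hybrids are distributions. We apply Lemma 3.3 to switch $(k,j)$ with

$$A_0=e_0,\quad A_1=e_k,\quad y_0=h,\quad y_1=j,\quad a=P(k,j),\quad d=\Delta(k,j).$$

*Rung switches.* The other three cells have $P$-value at least $P(k,j)$, so take $b=P(k,j)/2$. Each switch has advantage $O(\theta\sqrt c)$. Their total is

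$$O(LJ\theta\sqrt c)=O(\eta\lambda L^9\sqrt c)=O(\eta\sqrt{c\lambda}).$$

*Light switches.* Take $b=\lambda2^{-k}/(12\,k!)$. Then $b\min\{a,b\}\ge\lambda^{k+1}4^{-k}/(12\,k!)^2$. The advantage is $O(\eta\lambda\sqrt c)$ for $k=1$, and $O(\eta\sqrt c\,8^k\lambda^{(k-1)/2})$ for $k\ge2$. These sum to $O(\eta\sqrt{c\lambda})$. $\square$

Claims 4.5 and 4.6 prove the second item of Proposition 4.1. This completes the proof of Theorem 1.1.

## 5 A Matching Protocol for Label-Invariant Properties

All four parts of Theorem 1.2 follow from one protocol, which produces a weighted sample tagged with claimed probabilities.

**Proposition 5.1 (Weighted tagged sample).** *Let $s\le N$, $\sqrt N/s\le\eta\le1/500$ and $0<\delta\le\eta$. There is a two-message protocol in which the verifier draws two samples of size $\mathrm{Poi}(s)$ and the honest prover draws $M=\lceil N/\eta\rceil$ samples. Its expected communication is $O(N\kappa_s(D)\delta^{-2}\log N)$.*

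*The verifier obtains a set $S\subseteq[N]$, weights $a_x,b_x\ge0$ that vanish outside $S$, and tags $\pi_x\in[1/M,2]$ for $x\in S$. Put $u_x=\pi_x/D(x)$, $G=\{x\in S:1/4\le u_x\le4\}$ and $B=S\setminus G$. With probability at least $0.999$ over the first sample, the following hold conditionally on that sample.*

- ***Weights.*** *The pairs $(a_x,b_x)$ are independent across $x$ and do not depend on the prover. They satisfy $\mathbb Ea_x=1$, $\mathbb Eb_x=D(x)$, and*
$$\mathrm{Var}(b_x)\le(\delta^2+1/s)D(x),\qquad\sum_x(D(x)+1/N)^2\,\mathrm{Var}(a_x)=O(\delta^2).\tag{8}$$
- ***Completeness.*** *With the honest prover, the verifier accepts with probability at least $0.99$.*
- ***Soundness.*** *For any prover, with probability at least $0.99$, either the verifier rejects or each of the following is $O(\eta)$:*
$$\sum_{x\in G}b_x\Big(u_x+\frac1{u_x}-2\Big),\qquad\sum_{x\in B}\big(b_x+\pi_xa_x+D(x)a_x\big),\qquad\Big|\sum_{x\in G}(\pi_xa_x-u_xb_x)\Big|.\tag{9}$$

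The protocol and its analysis are in Appendix A.

*Proof of Theorem 1.2.* Run Proposition 5.1 with Poisson mean equal to a quarter of the sample budget, and reject in the unlikely event that the budget is exceeded. This changes $\kappa_s$ by a factor of at most $4$. Let $c_0>0$ be a sufficiently small constant.

Each application of Markov's or Chebyshev's inequality below is made with failure probability $0.01$. By (8), $\sum_x\mathrm{Var}(b_x)=O(\eta^2)$, so we may assume $\sum_xb_x=O(1)$. We also assume that (9) holds.

Put $\mathrm{err}_x=1-\min\{u_x,1/u_x\}$. Then $\mathrm{err}_x^2\le u_x+1/u_x-2$ and $\mathrm{err}_x\le1$. Cauchy–Schwarz and (9) give

$$\sum_{x\in S}b_x\,\mathrm{err}_x=O(\sqrt\eta).\tag{10}$$

**Distance from an explicit $Q$.** Take $\delta=\eta=c_0\varepsilon^2$. Let $f_x(z)=\max\{0,1-Q(x)/z\}$, so that $\delta_{\rm TV}(D,Q)=\sum_{D(x)>0}D(x)f_x(D(x))$. The verifier's estimate is $\sum_Sb_xf_x(\pi_x)$.

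Since $|f_x(\pi_x)-f_x(D(x))|\le\mathrm{err}_x$, replacing tags by true probabilities changes the estimate by $O(\sqrt\eta)$. The resulting sum does not depend on the prover, is unbiased, and has variance $O(\eta^2)$.

**Support size.** Take $\delta=\eta=c_0\varepsilon$, and use the estimate $N^{-1}\sum_Sa_x\mathbf 1[\pi_x\ge1/(8N)]$.

If this indicator differs from $\mathbf 1[D(x)>0]$, then $x\in B$ and $\pi_x+D(x)\ge1/(8N)$. By (9), these labels contribute error $O(\eta)$. With the true indicators, the sum is unbiased and has variance $O(\eta^2)$ by (8).

**Entropy.** Take $\delta=\eta=c_0\varepsilon/\ln N$, and use the estimate

$$\sum_{x\in S}\big(b_x\ln(1/\pi_x)+\pi_xa_x-b_x\big).$$

Compare it with $\sum_xb_x\ln(1/D(x))$, which is unbiased and has variance $O(\eta^2\log^2N)$. A label in $G$ contributes $(\pi_xa_x-u_xb_x)+b_x(u_x-1-\ln u_x)$ to the difference. As $0\le u-1-\ln u\le u+1/u-2$, these contributions total $O(\eta)$.

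Except with probability $1/N$, every sampled label has $D(x)\ge N^{-3}$. Then $|\ln u_x|=O(\log N)$ whenever $b_x>0$, and the labels in $B$ contribute $O(\eta\log N)$.

In each of these three cases the error is less than $\varepsilon/4$ for small $c_0$. The verifier accepts if its estimate is within $3\varepsilon/4$ of the claim.

**Label-invariant properties.** Take $\eta=c_0\varepsilon^2$ and $\delta=\eta/\sqrt{\ln N}$. Let $\psi_z$ be the uniform density on $[0,z]$, and define

$$F_D(y)=|\{x:D(x)>y\}|=\sum_{D(x)>0}D(x)\psi_{D(x)}(y),\qquad\widehat F=\sum_{x\in S}b_x\psi_{\pi_x}.$$

The $L^1$ distance $\|F_D-F_Q\|_1$ equals the $\ell_1$ distance between the sorted probability vectors of $D$ and $Q$.

Since $\|\psi_{\pi_x}-\psi_{D(x)}\|_1=2\,\mathrm{err}_x$, inequality (10) places $\widehat F$ within $O(\sqrt\eta)$ of $F^*=\sum_xb_x\psi_{D(x)}$. Also $\mathbb EF^*=F_D$. With $V(y)=\mathrm{Var}(F^*(y))$, (8) gives

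$$\int_0^1(y+1/N)V(y)\,dy\le(\delta^2+1/s)\sum_x\Big(\frac{D(x)}2+\frac1N\Big)=\tfrac32(\delta^2+1/s).$$

By Cauchy–Schwarz,

$$\mathbb E\|F^*-F_D\|_1\le\int_0^1\sqrt{V(y)}\,dy\le\sqrt{\tfrac32(\delta^2+1/s)\ln(N+1)}=O(\sqrt\eta).$$

Thus $\|\widehat F-F_D\|_1\le\varepsilon/2$ for small $c_0$. The verifier accepts if some $Q$ with $\delta_{\rm TV}(Q,\mathcal P)\le\delta_c$ has $\|\widehat F-F_Q\|_1\le\varepsilon/2$. For completeness take $Q=D$. Conversely, acceptance and label invariance give $\delta_{\rm TV}(D,\mathcal P)\le\delta_c+\varepsilon/2$. The running time of this last step depends on $\mathcal P$. $\square$

## References

[ADK15] J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. NeurIPS 2015.

[AMN19] A. Andoni, T. Malkin and N. Shekel Nosatzki. Two party distribution testing: communication and security. ICALP 2019.

[BBCS26] A. Biswas, M. Bun, C. Canonne and S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. ITCS 2026.

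[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[CG18] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. ITCS 2018.

[CPS+25] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan and J. Q. Yang. Verification of statistical properties: redefining the possible. ECCC TR25-199, 2025.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[DDTZ26] E. Du, C. Dwork, P. Tankala and L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819, 2026.

[Her26] T. Herman. The communication complexity of verifying distribution properties. ECCC Report 321, 2026.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

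[HR22] T. Herman and G. N. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022.

[HR23] T. Herman and G. N. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS 2023.

[HR25] T. Herman and G. N. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. ICLR 2025.

[HT52] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 1952.

[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[SY26] P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

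[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[WZ12] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

## A The Protocol: Full Description and Analysis

We prove Proposition 5.1. Write $\kappa=\kappa_s(D)$ and $\lambda_x=sD(x)$.

**Protocol A.1.**

1. **V** draws $\mathrm{Poi}(s)$ samples. Let $W$ count those whose label occurs at least twice. Set $\widehat\kappa=W/s^2+1/N$ and
$$r(0)=\min\Big\{1,\frac{\widehat\kappa}{\delta^2}\Big\},\quad r(1)=\min\Big\{1,\frac1{s\delta^2}\Big\},\quad r(k)=\min\Big\{1,\frac{kN}{s^2\delta^2}\Big\}\ \ (k\ge2).$$
2. **V** draws a fresh $\mathrm{Poi}(s)$ sample, with counts $X_x$. It places each $x\in[N]$ in $S$ independently with probability $r(X_x)$, and sends $S$ in increasing order.
3. **P** draws $M$ samples and returns the count $T_x\in\{0,\dots,M\}$ of each $x\in S$. The tag is $\pi_x=(T_x+1)/M$.
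4. **V** sets $a_x=\mathbf 1[x\in S]/r(X_x)$ and $b_x=a_xX_x/s$. It rejects if the reply is malformed or if, for a sufficiently large constant $C_0$,
$$Z:=\sum_{x\in S}a_x\left(\pi_x-\frac{2X_x}s+\frac{X_x(X_x-1)}{s^2\pi_x}\right)>C_0\eta.$$

For the analysis, put $c_x=a_xX_x(X_x-1)/(s^2D(x))$, with $c_x=0$ when $D(x)=0$. The $x$th term of $Z$ is then $Z_x=\pi_xa_x-2b_x+c_x/u_x$.

### A.1 The First Sample and the Communication

Labels with $D(x)\ge1/(2N)$ carry mass at least $1/2$. Since $s\le N$, this gives $\kappa\ge1/(4N)$.

For $X\sim\mathrm{Poi}(\lambda)$, the variable $X\mathbf 1[X\ge2]$ has mean $\lambda(1-e^{-\lambda})$, which lies between $\frac12\min\{\lambda,\lambda^2\}$ and $\min\{\lambda,\lambda^2\}$. Its variance is at most $3\min\{\lambda,\lambda^2\}$. For $\lambda\le1$ this follows from $X^2\mathbf 1[X\ge2]\le2X(X-1)$, and for $\lambda>1$ by writing it as $X-\mathbf 1[X=1]$.

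Thus $s^2\kappa/2\le\mathbb EW\le s^2\kappa$ and $\mathrm{Var}(W)\le3s^2\kappa$. By Chebyshev's inequality,

$$\Pr[\widehat\kappa<\kappa/4]\le\frac{48}{s^2\kappa}\le\frac{192N}{s^2}<0.001.$$

Moreover,

$$\mathbb E|S|\le\frac{N\,\mathbb E\widehat\kappa}{\delta^2}+\frac1{\delta^2}+\frac{N\,\mathbb EW}{s^2\delta^2}=O(N\kappa/\delta^2).$$

Each label and each reply takes $O(\log N)$ bits, because $M=O(N^{3/2})$. This proves the communication bound. From now on, fix a first sample with $\widehat\kappa\ge\kappa/4$.

### A.2 The Weights

**Claim A.2.** *We have $\mathbb Ea_x=1$ and $\mathbb Eb_x=\mathbb Ec_x=D(x)$. The bounds (8) hold, and $\sum_x\mathrm{Var}(c_x)=O(\eta^2)$.*

*Proof.* For any function $g$, we have $\mathbb E[a_xg(X_x)]=\mathbb Eg(X_x)$, which gives the means. Also,

$$\mathrm{Var}(a_xg(X_x))=\mathrm{Var}(g(X_x))+\mathbb E\big[g(X_x)^2(1/r(X_x)-1)\big].$$

For $k\ge1$ we have $1/r(k)-1\le s\delta^2/k$. Hence $\mathrm{Var}(b_x)\le D(x)/s+\delta^2D(x)$.

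For $c_x$, use $\mathrm{Var}(X(X-1))=4\lambda^3+2\lambda^2$ and $\mathbb E[X(X-1)^2]=\lambda^3+\lambda^2$. These give

$$\mathrm{Var}(c_x)\le\frac{4\lambda_x+2}{s^2}+\frac{\delta^2(\lambda_x+1)}N.$$

The sum over $x$ is at most $6N/s^2+2\delta^2\le8\eta^2$.

For $a_x$, every $k$ satisfies $1/r(k)-1\le N\delta^2$, so $\sum_xN^{-2}\mathrm{Var}(a_x)\le\delta^2$. Next, $\mathbb E[\mathbf 1[X\ge2]/X]\le2\,\mathbb E[1/(X+1)]\le2/\lambda$. Therefore

$$D(x)^2\,\mathrm{Var}(a_x)\le\frac{4\delta^2}\kappa D(x)^2e^{-\lambda_x}+\delta^2D(x)\lambda_x^2e^{-\lambda_x}+\frac{2\delta^2\lambda_x}N.$$

Since $D(x)^2e^{-\lambda_x}\le\min\{D(x)^2,D(x)/s\}$, this sums to at most $7\delta^2$. $\square$

The next claim handles the prover's dependence on the message. Put $\alpha_x=D(x)a_x-b_x$ and $\beta_x=c_x-b_x$.

**Claim A.3.** *If $\theta_x,\theta'_x\in[-4,4]$ are arbitrary functions of $S$, then*

$$\mathbb E\Big[\Big(\sum_x(\theta_x\alpha_x+\theta'_x\beta_x)\Big)^2\Big]=O(\eta^2).$$

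*Proof.* The pairs $(X_x,\mathbf 1[x\in S])$ are independent, so the counts remain independent given $S$. If $x\notin S$, then $\alpha_x=\beta_x=0$. If $x\in S$, then

$$\mathbb E[a_xg(X_x)\mid S]=\frac{\mathbb Eg(X_x)}{\Pr[x\in S]}.$$

So $D(x)a_x$, $b_x$ and $c_x$ have equal conditional means, and $\alpha_x,\beta_x$ have conditional mean zero. Given $S$, the second moment in the claim is therefore at most $32\sum_x\mathbb E[\alpha_x^2+\beta_x^2\mid S]$. Average over $S$ and apply Claim A.2. $\square$

### A.3 Completeness

The honest tags can be defined for all labels, independently of the verifier. For $T\sim\mathrm{Bin}(M,p)$ with $p>0$,

$$\mathbb E\frac1{T+1}\le\frac1{Mp},\qquad\mathbb E\frac1{(T+1)^2}\le2\,\mathbb E\frac1{(T+1)(T+2)}\le\frac2{(Mp)^2}.$$

Given the tags, $Z$ has mean $\sum_x(D(x)-\pi_x)^2/\pi_x\ge0$. Since $\sum_x\pi_x=1+N/M$, the first inequality bounds the expectation of this mean by $N/M\le\eta$.

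Given the tags, the variance of $Z$ is at most

$$3\sum_x\big(\pi_x^2\,\mathrm{Var}(a_x)+4\,\mathrm{Var}(b_x)+u_x^{-2}\,\mathrm{Var}(c_x)\big).$$

We have $\mathbb E\pi_x^2\le2(D(x)+1/N)^2$ and $\mathbb Eu_x^{-2}\le2$. By Claim A.2, this variance has expectation $O(\eta^2)$. Hence $\mathbb E|Z|=O(\eta)$, and the verifier accepts with probability at least $0.99$ for large $C_0$.

### A.4 Soundness

Fix the prover's coins, so that the tags and the sets $G,B$ are functions of $S$. For $x\in S$ there are three cases:

$$\begin{aligned}
x\in G:&\qquad Z_x=b_x(u_x+1/u_x-2)+u_x\alpha_x+\beta_x/u_x,\\
u_x>4:&\qquad Z_x\ge\tfrac14\pi_xa_x+3D(x)a_x-2b_x=\tfrac14\pi_xa_x+b_x+3\alpha_x,\\
u_x<1/4:&\qquad Z_x\ge\pi_xa_x-2b_x+4c_x=\pi_xa_x+2b_x+4\beta_x.
\end{aligned}$$

Summing,

$$Z\ge\sum_{x\in G}b_x(u_x+1/u_x-2)+\sum_{x\in B}\big(\tfrac14\pi_xa_x+b_x\big)+E,$$

where $E$ is a sum of the form in Claim A.3. That claim also applies to $\sum_B\alpha_x$ and $\sum_Gu_x\alpha_x$. With probability at least $0.99$, all three are $O(\eta)$ in absolute value.

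On this event, acceptance makes both displayed nonnegative sums $O(\eta)$. The remaining bounds in (9) follow from $D(x)a_x=b_x+\alpha_x$ and $\pi_xa_x-u_xb_x=u_x\alpha_x$. This proves Proposition 5.1. $\square$

## B Verifiers with Many Samples: Proof of Theorem 1.3

We may assume that $N$ is large.

### B.1 The Lower Bound

For $s\le N/\ln^{20}N$, apply Theorem 1.1 with $K=s$. Otherwise let $L=\lceil\ln N\rceil$ and increase $s$ to $\max\{s,NL^2\}$. This only helps the verifier, and changes the target by a polylogarithmic factor.

Set $t=2s$, $\lambda=t/N$ and $\eta=25\varepsilon^2$. If $\eta\lambda>L^{-11}$, the target is polylogarithmic and there is nothing to prove. So assume $\eta\lambda\le L^{-11}$.

**The setup.** Let $\zeta=1/(L\sqrt\lambda)$ and $I=[(1-\zeta)/N,(1+\zeta)/N]$. Take $\xi=\pm5\varepsilon$, so that $(1+\xi)/N\in I$, and define $\Phi$ by (4). Taylor's theorem and Claim 3.2 give a signed measure $w$ on points $z_1<\dots<z_J$ of $I$, with $J\le L+2$, such that

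$$\int f\,dw=-\Phi(f)\quad(\deg f\le L),\qquad\|w\|_1\le\eta\lambda L^6.$$

The light type has probability $1/2$ and weight $1/N$. Rung $j$ has probability $1/(4J)$ and weight $z_j$. Type $h$ has probability $1/4$ and weight $2/N-\frac1J\sum_jz_j\in I$. Define the NO case as in Section 4.2, which is possible because $J\|w\|_1=o(1)$. Identity (6) still holds.

For $f(z)=\frac12|z-1/N|$, we have $N\Phi(f)=5\varepsilon/4$ and $N|\int f\,dw|\le\zeta\|w\|_1=o(\varepsilon)$. Both $\|p\|_1$ and $\sum_xf(p_x)$ have standard deviation at most $\zeta/\sqrt N\le s^{-1/2}=o(\varepsilon)$. So, with probability $1-o(1)$, the NO case has $\Psi(D)-\Psi(\widetilde D)\ge\varepsilon$.

**The switches.** Let $g=\mathrm{Poi}_\lambda$ and $T=\{k:|k-\lambda|\le L\sqrt\lambda\}$. Since $\lambda\ge2L^2$, each Poisson law in the setup has mass $e^{-\Omega(L^2)}$ outside $T$. For $k\in T$ and $|u|\le\zeta$,

$$\ln\frac{\mathrm{Poi}_{\lambda(1+u)}(k)}{g(k)}=(k-\lambda)u+O(ku^2)=O(1),$$

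$$\big|\partial_u^2\mathrm{Poi}_{\lambda(1+u)}(k)\big|=\frac{|(k-\lambda(1+u))^2-k|}{(1+u)^2}\,\mathrm{Poi}_{\lambda(1+u)}(k)=O(L^2\lambda)\,g(k).$$

Hence there are a constant $C'$ and $\theta=O(\eta\lambda L^6)$ such that, for $k\in T$ and every type $j$,

$$P(k,j)\ge\frac{g(k)}{C'L},\qquad|\Delta(k,j)|\le\theta g(k).$$

For $j\ne h$, let $\Delta_j=(\Delta(\cdot,j)-\tau_jg)\mathbf 1_T$, where $\tau_j$ makes the sum zero. Then $|\tau_j|\le\theta$. Also $|\tau_j|\le e^{-\Omega(L^2)}$, because the full column sums to zero. Set

$$\widehat P=P+\sum_{j\ne h}\Delta_j\otimes(e_j-e_h).$$

The tail bound, together with Claim 3.1 applied to the row sums of $\Delta$ with $\Lambda=\lambda$, gives $\|\widehat P-P'\|_1=o(1/N)$.

Apply these $J+1$ switches in turn. Since $\theta L^2=o(1)$, every hybrid is at least $g(k)/(2C'L)$ in each cell with $k\in T$. Split $\Delta_j=d(A_1-A_0)$ into its positive and negative parts. Then $dA_0,dA_1\le2\theta g\mathbf 1_T$, so Lemma 3.3 applies with $a=b=d/(4C'\theta L)$. Each switch has advantage $O(\theta L\sqrt c)$, and therefore

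$$\mathrm{Adv}_c(P,P')\le O(\eta\lambda L^8\sqrt c)+o(1).$$

The simulation of Section 4.1, with $s$ in place of $K$, gives $c^*+O(L^2)=\Omega((\eta\lambda)^{-2}L^{-16})$. The right side is $\Omega(L^6)$. Hence $c^*=\Omega(N^2/(s^2\varepsilon^4L^{16}))$.

### B.2 The Upper Bound

For $s\le N$, use Theorem 1.2 and reject if the communication would exceed $100$ times the bound on its expectation.

For $s>N$, put $n=\lfloor s/4\rfloor$, $R=C_1\ln N$ for a large constant $C_1$, and $m=R^5N^2/(n^2\varepsilon^4)$.

If $m\ge N$, follow [CG18]. The prover sends the whole distribution with $O(\log(N/\varepsilon))$ bits per entry. The verifier tests identity to it at distance $\varepsilon/8$, using $O(\sqrt N/\varepsilon^2)$ samples [ADK15], and computes its distance from uniform. Assume now that $m<N$.

**The first sample.** The verifier forms the empirical distribution $\widehat D$ of $n$ samples, and sets $g_x=(\widehat D(x)+1/N)/2$. Since $n=\Omega(N)$, Bernstein's inequality and a union bound give, with probability $1-o(1)$,

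$$D(x)\le Rg_x,\qquad|D(x)-\widehat D(x)|\le\omega_x:=R\sqrt{g_x/n}\qquad\text{for all }x.$$

**The interaction.** The verifier sends each $x$ independently with probability $q_x=\min\{1,mg_x\}\ge m/(2N)$. By Markov's inequality, with probability at least $0.97$ the sent set $S$ satisfies

$$|S|\le100m,\qquad\sum_Sg_x/q_x\le100,\qquad\sum_Sq_x^{-2}\le RN^2/m.$$

If these fail, the verifier rejects without sending anything. The honest prover returns each $D(x)$ to within $\varepsilon/N^2$. The verifier clips the reply to $[\widehat D(x)-\omega_x,\widehat D(x)+\omega_x]$ and calls the result $\pi_x$.

**The test.** The verifier draws a fresh $\mathrm{Poi}(n)$ sample, with counts $X_x$, and rejects if

$$Z=\sum_{x\in S}\frac{(X_x-n\pi_x)^2-X_x}{n^2g_xq_x}>\frac{\varepsilon^2}{10^4}.$$

Given the tags, $Z$ has mean $E=\sum_S(D(x)-\pi_x)^2/(g_xq_x)$ and variance

$$\sum_{x\in S}\frac{2D(x)^2/n^2+4D(x)(D(x)-\pi_x)^2/n}{g_x^2q_x^2}\le\frac{18R^3}{n^2}\sum_{x\in S}q_x^{-2}\le\frac{18\varepsilon^4}R.$$

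Thus $Z=E\pm o(\varepsilon^2)$ with probability $1-o(1)$. Honest tags have $E\le400\varepsilon^2/N^2$, so they pass. For any prover, passing implies $E\le2\varepsilon^2/10^4$. Cauchy–Schwarz then gives $\sum_S|D(x)-\pi_x|/q_x\le\sqrt{100E}<\varepsilon/7$.

**The estimate.** The verifier estimates $2\delta_{\rm TV}(D,U_{[N]})$ by

$$\sum_x\big|\widehat D(x)-1/N\big|+\sum_{x\in S}\frac{|\pi_x-1/N|-|\widehat D(x)-1/N|}{q_x}.$$

Replacing $\pi_x$ by $D(x)$ changes this by less than $\varepsilon/7$. After that replacement, the estimate is unbiased over the choice of $S$. Its variance is at most $\sum_x\omega_x^2/(mg_x)=R^2N/(nm)$, which is $o(\varepsilon^2)$ because $n\le N/\varepsilon^2$.

So with probability at least $0.9$, the verifier either rejects or learns the distance with error less than $\varepsilon/4$, and it decides as in Section 5. The communication is $O(m\log(N/\varepsilon))=\widetilde O(N^2/(s^2\varepsilon^4))$. $\square$
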